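# Parallel Sampling on Riemannian Submanifolds: Tight Bounds on the Number of Adaptive Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean space, a smooth distribution with good isoperimetry can be sampled in polylogarithmically many rounds of parallel queries. We ask whether the same holds on an $m$-dimensional submanifold that is accessed by projecting nearby points onto it. It does not, and we determine the correct number of rounds. Normalize the reach to $1$. Let $\alpha$ be the spectral gap of the target and $-K$ a lower bound on its Bakry–Émery curvature. From a warm start, $\tilde O(\sqrt{mK}/\alpha)$ rounds of polynomially many queries suffice, with polylogarithmic dependence on the accuracy. For $\alpha\lesssim K\le 1$, every algorithm with polynomially many queries needs $\tilde\Omega(\sqrt{mK}/\alpha)$ rounds, even for the uniform measure, exact oracles and constant accuracy.

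## 1 Introduction

Sampling on a submanifold $\mathcal M\subset\mathbb R^n$ is a basic task in constrained Bayesian inference, molecular simulation and generative modelling (Brubaker et al., 2012; Zappa et al., 2018; Lelièvre et al., 2019; De Bortoli et al., 2022). Often the manifold is known only implicitly. A nearby point can be projected onto $\mathcal M$, for instance by Newton's method on the constraints, but no global parametrization is available.

On parallel hardware, the relevant cost of a sampler is its number of adaptive rounds. In $\mathbb R^m$, Anari, Chewi and Vuong (2024) showed that a smooth target satisfying a log-Sobolev inequality can be sampled in $\tilde O(\kappa)$ rounds. Here $\kappa$ is the condition number, and the dimension enters only through logarithms. The method is Picard iteration on a Langevin path,
$$X^{\rm new}_t=X_0-\int_0^t\nabla\phi(X^{\rm old}_s)\,ds+\sqrt2\,B_t,$$
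in which all gradients are evaluated at once.

This update relies on vector addition, and on a curved space its iterates leave the manifold. To our knowledge, it was not known whether a polylogarithmic number of rounds is possible on manifolds, nor what the optimal number is.

**Our results.** We answer both questions. The target is $\mu\propto e^{-\phi}\,\mathrm{vol}$ on a closed $m$-dimensional submanifold of reach at least $1$. It has spectral gap at least $\alpha$ and satisfies $\mathrm{Ric}+\nabla^2\phi\ge-Kg$, where $K\ge\alpha$.

**Theorem 1 (Upper bound, see Theorem 3).** *Under smoothness conditions on $\mathcal M$ and $\phi$, one can sample from $\mu$ to total variation error $\varepsilon$, from a warm start, in*
$$\frac{\sqrt{mK}}{\alpha}\,\mathrm{polylog}(m,1/\alpha,1/\varepsilon)$$
*rounds of polynomially many queries.*

**Theorem 2 (Lower bound, see Theorem 8).** *Let $\alpha\lesssim K\le1$. In ambient dimension $\mathrm{poly}(m/\alpha)$, every algorithm that solves the same problem with $\varepsilon=1/10$ and $Q$ queries needs*
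$$\Omega\Big(\frac{\sqrt{mK}}{\alpha\log^2(Qm/\alpha)}\Big)$$
*rounds, even when $\phi=0$.*

Thus $\tilde\Theta(\sqrt m)$ rounds are necessary and sufficient when the reach, curvature and gap are of constant order.

**Technical overview.** The algorithm simulates Hamiltonian dynamics for time $\tilde O(\sqrt K/\alpha)$ at speed about $\sqrt m$. Each unit of arc length is computed by Picard iteration in the ambient space. Numerical errors may grow exponentially along the trajectory, so we add a tiny random perturbation after each piece. This converts numerical error into total variation error, which only adds up. A resolvent argument shows that the perturbation does not slow the mixing.

The lower bound has two parts.

- We give a random embedding that nearly preserves the intrinsic geometry, but lets an algorithm travel only a logarithmic distance per round, from any starting point.
- We construct a manifold with gap $\alpha$ on which forgetting a warm start requires travelling a distance $\tilde\Omega(\sqrt{mK}/\alpha)$.

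**Contributions.**

1. We give a parallel sampler for general submanifolds whose number of rounds scales as $\sqrt m$ and is polylogarithmic in $1/\varepsilon$.
2. We prove a matching lower bound for all randomized algorithms. It separates manifolds from Euclidean space, and it also bounds sequential query complexity.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 contain the upper and lower bounds, and Section 6 concludes. The appendices prove the supporting results.

## 2 Related Works

**Parallel sampling in Euclidean space.** Picard and collocation methods were used for sampling by Lee, Song and Vempala (2018) and Shen and Lee (2019). Anari, Chewi and Vuong (2024) obtained polylogarithmic depth under isoperimetry; see also Yu and Dalalyan (2025) and Zhou and Sugiyama (2025). Zhou, Wang and Sugiyama (2025) proved round lower bounds at exponentially small error, and Chewi et al. (2023) proved sequential query lower bounds. Our lower bound is polynomial in the dimension at constant error and constant condition number.

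**Sampling on manifolds.** Langevin discretizations were analysed by Cheng, Zhang and Sra (2022), Gatmiry and Vempala (2022), and Li and Erdogdu (2023). Other approaches include geodesic walks (Mangoubi and Smith, 2018), Riemannian Hamiltonian Monte Carlo (Lee and Vempala, 2018) and proximal samplers (Guan, Balasubramanian and Ma, 2025). These works bound the steps of particular chains, often treating an exponential map or a Brownian increment as one step. We count every access to the geometry and optimize over all algorithms.

We extend coefficients off $\mathcal M$ through the nearest-point projection. Zhan and Sugiyama (2026) use this device to analyse the geometric Euler–Maruyama scheme.

**Hypocoercivity.** The mixing time $\sqrt K/\alpha$ for exact kinetic dynamics is due to Cao, Lu and Wang (2023) and Lu and Wang (2022), and on manifolds to Eberle and Lörler (2024). Lemma 5 is a variant that tolerates our perturbations. Its test function is of the type used by Dolbeault, Mouhot and Schmeiser (2015).

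**Lower-bound tools.** Hiding information in random directions goes back to Nemirovski (1994). That method hides one path from a fixed start, whereas we must hide all directions from all starts. We also use Gaussian feature maps, random projections of manifolds (Baraniuk and Wakin, 2009), shifted grids (Chan, 1998), lamplighter graphs (Peres and Revelle, 2004), and the spectral comparison of covers with graphs (Brooks, 1986; Burger, 1988).

## 3 Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Norms of multilinear maps are operator norms unless stated otherwise.

### 3.1 Submanifolds

All submanifolds are smooth, compact, connected and without boundary. We write $P_x$ for the orthogonal projection onto $T_x\mathcal M$, $\mathrm{II}$ for the second fundamental form, and $S_\xi$ for the shape operator in a normal direction $\xi$. The *reach* is the largest $\tau$ such that each $y$ with $d(y,\mathcal M)<\tau$ has a unique nearest point $\pi(y)\in\mathcal M$.

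We use the following standard facts (Federer, 1959; Alexander and Bishop, 2006; Boissonnat et al., 2019; Leobacher and Steinicke, 2021).

- **(G1)** The reach is at least $\tau$ if and only if $d(x'-x,T_x\mathcal M)\le|x'-x|^2/(2\tau)$ for all $x,x'\in\mathcal M$.
- **(G2)** In that case $\|\mathrm{II}\|\le1/\tau$ and $\|DP\|\le2/\tau$. Sectional curvatures are at most $2/\tau^2$ in absolute value, and the injectivity radius is at least $\tau$. Moreover, $d_{\mathcal M}(x,x')\le2|x-x'|$ whenever $|x-x'|\le\tau$.
- **(G3)** If $d(y,\mathcal M)<\tau$ and $x=\pi(y)$, then $D\pi(y)=(\mathrm{id}-S_{y-x})^{-1}P_x$.

### 3.2 Oracle Model

Let $\mathcal M$ have reach at least $1$. A *query* is a point $y\in\mathbb R^n$. If $d(y,\mathcal M)<1/2$, the oracle returns $x=\pi(y)$ together with $P_x$, $\mathrm{II}_x$, $\phi(x)$ and $\nabla\phi(x)$. Otherwise it returns $\bot$. A *round* is a batch of queries that depends only on the input, earlier answers and internal randomness. Arithmetic is exact.

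The algorithm knows the numerical parameters of the problem. It receives one point drawn from an unknown *$W$-warm* law $\rho$, meaning that $\rho\le W\mu$. Its output must have a law within total variation distance $\varepsilon$ of $\mu$.

### 3.3 Hamiltonian Flow

Let $\nu$ be the law on $T\mathcal M$ of $(x,v)$, where $x\sim\mu$ and $v$ is a standard Gaussian in $T_x\mathcal M$. The flow
$$\dot x=v,\qquad \dot v=-\nabla\phi(x)+\mathrm{II}_x(v,v)\tag{1}$$
preserves $\nu$, so its generator $\mathcal A$ is skew-adjoint on $L^2(\nu)$.

Put $\mathcal L=-\Delta+\langle\nabla\phi,\nabla\cdot\rangle$. The integrated Bochner formula states that, for smooth $h$,
$$\int(\mathcal Lh)^2d\mu=\int|\nabla^2h|_{\rm HS}^2\,d\mu+\int(\mathrm{Ric}+\nabla^2\phi)(\nabla h,\nabla h)\,d\mu.\tag{2}$$

## 4 A Parallel Sampler

### 4.1 Main Results

**Assumption I.** The submanifold $\mathcal M\subset\mathbb R^n$ has dimension $m$ and reach at least $1$, and $\|\nabla\mathrm{II}\|\le1$.

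**Assumption II.** The potential $\phi$ is smooth, with $|\nabla\phi|\le m$ and $\|\nabla^2\phi\|\le m$.

**Assumption III.** For some $0<\alpha\le K\le3m$, we have $\mathrm{Ric}+\nabla^2\phi\ge-Kg$, and $\alpha\,\mathrm{Var}_\mu f\le\int|\nabla f|^2d\mu$ for all smooth $f$.

**Theorem 3.** *Let Assumptions I–III hold, let $\varepsilon\le1/2$, and put $\Lambda=\log(2mW(1+1/\alpha)/\varepsilon)$. From any $W$-warm start, the algorithm of Section 4.2 samples from $\mu$ to total variation error $\varepsilon$ in at most*
$$C\,\frac{\sqrt{mK}}{\alpha}\,\Lambda^4$$
*rounds. It makes $\mathrm{poly}(m,1/\alpha,1/\varepsilon,\log W)$ queries in total.*

**Remark 4.**

1. Assumptions I and II fix the unit of length. Every smooth instance satisfies them after a dilation.
2. By (G2), $K=3m$ is always a valid curvature bound. So $\tilde O(m/\alpha)$ rounds suffice without a separate curvature assumption. This is polylogarithmic when $\alpha\gtrsim m$, as on the unit sphere at high temperature.
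3. The computation between rounds consists of tensor contractions and prefix sums, which have polylogarithmic depth.

### 4.2 Algorithm and Ideas for Proving Theorem 3

Fix a small $\sigma>0$. The *jitter* $\hat{\mathsf S}$ moves $(x,v)\in T\mathcal M$ as follows. Draw independently $\zeta,\zeta'\sim\mathcal N(0,I_n)$ and $\xi$ uniform in the ball of radius $\sigma$ in $T_x\mathcal M$. Set
$$u=v+(I-P_x)\zeta,\quad u'=\sqrt{1-\sigma^2}\,u+\sigma\zeta',\quad x'=\pi(x+\xi),\quad v'=P_{x'}u'.$$

Put $\lambda=\sqrt K$ and fix a rate $\omega\ge\lambda$. The algorithm draws a Gaussian tangent velocity at its initial point and repeats the following *window*.

1. Draw $t\sim\mathrm{Exp}(\lambda+\omega)$ and approximate the flow (1) for time $t$.
2. Apply $\hat{\mathsf S}$.
3. With probability $\lambda/(\lambda+\omega)$, *refresh* the velocity to a new standard Gaussian.

It outputs the position at the $N$-th refresh.

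We compare this with an *ideal chain* that uses the exact flow and an ideal jitter $\mathsf S$. The ideal jitter differs only in its position update. It proposes $\exp_x\xi$, accepts with probability $\min\{1,e^{\phi(x)-\phi(\exp_x\xi)}\}$, and otherwise stays at $x$.

By Liouville's theorem, this position update is reversible for $\mu$. Under $\nu$, the pair $(x,u)$ has law $\mu\otimes\mathcal N(0,I_n)$, and its two components are updated independently and reversibly. Hence $\mathsf S$ is a self-adjoint Markov operator on $L^2(\nu)$.

We show that the ideal chain mixes quickly, and that the algorithm reproduces each of its windows in total variation.

### 4.3 Mixing of the Ideal Chain

Let $\mathsf P$ be the transition operator of the ideal position from one refresh to the next.

**Lemma 5.** *Suppose that $\sigma\le1/(2m)$ and $2\omega\sigma^2(1+K)\le\sqrt K$. Then every $f\in L^2(\mu)$ with mean zero satisfies*
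$$\|\mathsf Pf\|^2\le\Big(1-\frac{\alpha}{7K}\Big)\|f\|^2.$$

The proof is in Appendix A.1.

### 4.4 Simulation of One Window

The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 6.** *Let $V\ge\sqrt m$, $|v|\le V$, $t\le1/(20V)$, and let $q\ge2$ be an integer. Using $O(\log q)$ rounds of $q$ queries, one can compute $(\hat x,\hat v)\in T\mathcal M$ with*
$$|\hat x-x_t|+|\hat v-v_t|\le CV/q,$$
*where $(x_t,v_t)$ solves (1) from $(x,v)$.*

**Lemma 7.** *Let $\sigma\le c/m$. If $(x,v),(\hat x,\hat v)\in T\mathcal M$ satisfy $|x-\hat x|+|v-\hat v|\le\sigma^2$, then*
$$\mathrm{TV}\big(\mathsf S((x,v),\cdot),\ \hat{\mathsf S}((\hat x,\hat v),\cdot)\big)\le Cm\sigma.$$

### 4.5 Proof of Theorem 3

For a large absolute constant $C_0$, set
$$N=\Big\lceil\frac{14K}{\alpha}\log\frac W\varepsilon\Big\rceil,\quad V=C_0\sqrt{m\Lambda},\quad \omega=C_0V\Lambda,\quad J=\Big\lceil\frac{8N(\lambda+\omega)}{\lambda}\Big\rceil.$$
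Then $J\le C\sqrt{mK}\,\Lambda^{5/2}/\alpha$. Choose an inverse-polynomial $\sigma$ that satisfies the hypotheses of Lemmas 5 and 7 and also $Jm\sigma\le c\varepsilon$. Take $q=\lceil CV/\sigma^2\rceil$, so that $\log q=O(\Lambda)$.

The algorithm aborts if it needs more than $J$ windows, or if a window begins with $|v|>V$ or $t>1/(20V)$. The bounds on rounds and queries then follow from Lemma 6.

By Lemma 5, the output of the ideal chain is within $\frac12\sqrt W e^{-N\alpha/(14K)}\le\varepsilon/2$ of $\mu$. Ideal windows preserve $\nu$, so the state at the start of each window has law at most $W\nu$. Binomial, Gaussian and exponential tail bounds show that the ideal chain meets an abort condition with probability at most
$$e^{-N}+JWe^{-(V-\sqrt m)^2/2}+Je^{-\omega/(20V)}\le\varepsilon/4.$$

Run the two chains with the same durations and refresh decisions. Suppose that they agree at the start of a window and that no abort condition holds. By Lemmas 6 and 7, they can be coupled to agree at its end, except with probability $Cm\sigma$. Over $J$ windows these probabilities sum to at most $\varepsilon/4$. The total error is therefore at most $\varepsilon$. ∎

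## 5 A Matching Lower Bound

### 5.1 Main Results

**Theorem 8.** *There are absolute constants $c,C>0$ with the following property. Let $m\ge2$, $K\le1$, $0<\alpha\le cK$, $n\ge(m/\alpha)^C$ and $1\le Q\le e^{cn}$. Consider an algorithm that makes at most $Q$ queries in $R$ rounds. Suppose that it achieves total variation error $1/10$ from every $3$-warm start, on every instance in $\mathbb R^n$ that satisfies Assumptions I–III with $\phi=0$. Then*
$$R+2\ \ge\ \frac{c\,\sqrt{mK}}{\alpha\,\log^2(Qm/\alpha)}.$$
*This remains true if the oracle returns the entire germ of $\mathcal M$ at $\pi(y)$.*

In particular, exact derivatives of any order do not help.

### 5.2 An Embedding That Limits Speed

Fix a small absolute constant $\theta$. Call an $m$-dimensional submanifold $X\subset\mathbb R^{n_0}$ *$\theta$-flat* if it has reach at least $1/\theta$ and each $x\in X$ has a chart $f_x:\overline B^m(0,2)\to X$ such that:

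- $f_x(0)=x$, and the image of $f_x$ contains $X\cap B(x,1)$;
- the singular values of $Df_x$ lie in $[1,2]$;
- $\|D^2f_x\|\le\theta$ and $\|D^3f_x\|\le\theta$.

An *$r$-chain* is a sequence of points of $X$ whose consecutive Euclidean distances are at most $r$. The *base point* of $(x,z)\in\mathbb R^{n_0}\times\mathbb R^{n-n_0}$ is $x$.

**Proposition 9.** *Let $X\subset B(0,n_0)\subset\mathbb R^{n_0}$ be $\theta$-flat, with $\mathrm{Ric}_X\ge-Kg_X$ and $0\le K\le1$. Let $0<\eta\le c/m$ and $n\ge(n_0/\eta)^C$. There are a random smooth map $\Psi:X\to\mathbb R^{n-n_0}$ and an event $\mathcal G$ of probability at least $0.99$ such that the graph $\mathcal M$ of $\Psi$ has the following properties.*

1. *On $\mathcal G$, Assumption I holds. The metric of $\mathcal M$, pulled back to $X$, lies between $2(1-C\eta)g_X$ and $2(1+C\eta)g_X$. Moreover, $\mathrm{Ric}_{\mathcal M}\ge-(K/2+Cm\eta)g_{\mathcal M}$.*
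2. *Fix $x_0\in X$ and an algorithm with $R$ rounds and $Q\le e^{cn}$ queries to the germ oracle. Start it at $(x_0,\Psi(x_0))$, and put $r=C\sqrt{\log(Qn_0/\eta)}$. Outside an event of probability $0.01$, if $\mathcal G$ holds and the output lies in $\mathcal M$, then its base point is joined to $x_0$ by an $r$-chain of at most $R+2$ steps.*

The proof is in Appendix B. The algorithm may know $X$ completely.

### 5.3 Lamplighter Surfaces

**Proposition 10.** *There are absolute constants $c_1,C_1>0$ such that, for every odd $k\ge3$ and every $\ell\ge C_1$, there is a $\theta$-flat surface $Y\subset B(0,C_1\ell)\subset\mathbb R^{O(k)}$ with the following properties.*

1. *Its reach is at least $c_1\ell$, its curvature is at least $-C_1/\ell^2$, and its spectral gap is at least $c_1/(\ell^2k\log k)$.*
2. *It carries $k$ functions $s_1,\dots,s_k:Y\to\{0,1\}$, called lamps. Each equals $1$ on half of the area, and*
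$$\#\{j:s_j(y)\ne s_j(y')\}\le C_1\big(1+d_Y(y,y')/\ell\big).$$

The proof is in Appendix C. A warm start can fix any one lamp. Since the algorithm does not know which, it must change a constant fraction of them.

### 5.4 Proof of Theorem 8

Put $p=\lfloor m/2\rfloor$, $L=\log(Qm/\alpha)$, $n_0=\lceil Cm/\alpha\rceil$ and $\eta=c\alpha/m$. The radius in Proposition 9 is then $r=\Theta(\sqrt L)$.

**Instances.** Fix an odd constant $k_0\ge\max\{3,20C_1\}$. Put $\ell_0=CK^{-1/2}$, with $C$ chosen so that $\ell_0\ge C_1$ and $C_1/\ell_0^2\le K$. Call $(\ell,k)$ *admissible* if $\ell\ge\ell_0$, $k\ge k_0$ is odd, and
$$c_1/(\ell^2k\log k)\ge3\alpha.$$
The pair $(\ell_0,k_0)$ is admissible because $\alpha\le cK$.

For an admissible pair, let $X=Y^p$, multiplied by a circle of radius $\ell$ when $m$ is odd. The bounds on reach, charts, Ricci curvature and spectral gap all pass to products. After padding with zero coordinates, $X\subset B(0,n_0)\subset\mathbb R^{n_0}$.

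Apply Proposition 9. On $\mathcal G$, the normalized volume measures of $X$ and $\mathcal M$ have density ratio in $[0.99,1.01]$. Hence $\mathcal M$ has gap at least $\alpha$ and Ricci curvature at least $-K$, so it is a valid instance.

**Many lamps must change.** The manifold $X$ has $pk$ lamps, indexed by a factor $i$ and a lamp $j$. Let $\rho_{ij}$ be the lift to $\mathcal M$ of the uniform law on the half of $X$ where lamp $(i,j)$ is $0$.

On $\mathcal G$, this law is $3$-warm, and $\mu$ gives mass at least $0.45$ to the other half. Started from $\rho_{ij}$, the algorithm must therefore output a point of $\mathcal M$ with that lamp equal to $1$ with probability at least $0.35$.

Now draw $x_0$ uniformly from $X$, independently of $\Psi$. For each $(i,j)$, consider the event that $\mathcal G$ holds, the output lies in $\mathcal M$, and lamp $(i,j)$ has changed. Its probability is at least $0.99\cdot\frac12\cdot0.35>0.17$. Average over $(i,j)$ and apply Proposition 9(2). It follows that some $r$-chain of at most $R+2$ steps changes at least a fraction $0.16$ of the lamps.

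**Short chains change few lamps.** Call a factor *wild* if it moves by more than $c_1\ell$ in some step of this chain, and let $w$ be the number of wild factors. Then
$$w\le(R+2)r^2/(c_1\ell)^2,\qquad\text{and } w=0\text{ if }c_1\ell\ge r.$$
By (G2) and the Cauchy–Schwarz inequality, the geodesic displacements of the other factors sum to at most $2(R+2)r\sqrt p$. Proposition 10(2) and $C_1/k\le0.05$ give
$$0.1\le\frac wp+\frac{2C_1(R+2)r}{\sqrt p\,\ell k}.\tag{3}$$

**Choice of parameters.** Put $\ell_1=\max\{\ell_0,r/c_1\}\le C\sqrt{L/K}$.

Suppose first that $(\ell_1,k_0)$ is admissible. Take $\ell=\ell_1$ and the largest admissible $k$, so that $k\ge c/(\ell^2\alpha L)$. Then $w=0$, and (3) gives
$$R+2\ge\frac{c\sqrt m}{r\ell\alpha L}\ge\frac{c\sqrt{mK}}{\alpha L^2}.$$

Otherwise $\ell_1=r/c_1$ and $\alpha\ge c/L$. Take $(\ell,k)=(\ell_0,k_0)$. Then (3) gives
$$R+2\ge c\min\{m/L,\ \sqrt{m/L}\}\ge c\sqrt m/L\ge c\sqrt{mK}/(\alpha L^2).\qquad∎$$

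**Remark 11.** For fixed $\alpha$ and $K$ and large $m$, the second case applies. Then $X$ is a product of copies of one fixed surface, and possibly a circle. By tensorization and bounded perturbation, the hard instances satisfy a log-Sobolev inequality with a constant independent of $m$. The separation from Euclidean space therefore also holds under that stronger assumption.

## 6 Conclusion

For $\alpha\lesssim K\le1$, sampling on a submanifold of unit reach from a warm start takes $\tilde\Theta(\sqrt{mK}/\alpha)$ rounds of polynomially many local queries. Up to logarithms, this is the distance that Hamiltonian dynamics travels within its mixing time. Parallelism can compute each unit of that distance almost at once, but in the worst case it cannot skip ahead.

**Limitations and Future Works.**

1. The upper bound needs a warm start. The lower bound also applies to algorithms that must succeed from any given point, but we do not match it in that setting.
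2. We do not know whether Theorem 3 is tight for $1\ll K\le3m$.
3. The lower bound concerns local access. It does not cover global projection oracles, long-range exponential maps, or explicitly parametrized manifolds.

## Appendix A. Omitted Proofs in Section 4

### A.1 Proof of Lemma 5

Let $\Pi$ average over the velocity, and put $\mathcal D=\omega(I-\mathsf S)\succeq0$. Summing the geometric series over the number of windows gives
$$\mathsf Pf=\Pi\,\lambda(\lambda-\mathcal A+\mathcal D)^{-1}\mathsf Sf.$$
Both $\Pi$ and $\mathsf S$ are contractions, and $\mathsf S$ preserves the space of mean-zero functions of $x$. By density, it suffices to bound the norm of
$$F=\lambda(\lambda-\mathcal A+\mathcal D)^{-1}f$$
for smooth mean-zero $f=f(x)$. This function satisfies
$$\lambda(F-f)-\mathcal AF+\mathcal DF=0.\tag{4}$$

**Step 1. Energy identity.** Pairing (4) with $F$ gives
$$\Delta_0:=\|f\|^2-\|F\|^2=\|F-f\|^2+\tfrac2\lambda\langle F,\mathcal DF\rangle.$$

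**Step 2. Test function.** Solve $\mathcal Lh=f$ and put $b(x,v)=\langle v,\nabla h(x)\rangle$. Assumption III and (2) give
$$\|\nabla h\|^2\le\|f\|^2/\alpha,\qquad \|\nabla^2h\|_{\rm HS}^2\le(1+K/\alpha)\|f\|^2.\tag{5}$$

We have $\mathcal Ab=\nabla^2h(v,v)-\langle\nabla\phi,\nabla h\rangle$. Given $x$, this has mean $-f(x)$ and variance $2|\nabla^2h|^2_{\rm HS}$. It is even in $v$, while $b$ is odd. Hence
$$\|\lambda b+\mathcal Ab\|^2=K\|\nabla h\|^2+\|f\|^2+2\|\nabla^2h\|_{\rm HS}^2\le\frac{6K}\alpha\|f\|^2.\tag{6}$$

**Step 3. Effect of the jitter.** Apply the ideal jitter to $(x,v)\sim\nu$. Then
$$b(x',v')-b(x,v)=\langle u'-u,\nabla h(x)\rangle+\langle u',\nabla h(x')-\nabla h(x)\rangle,$$
where $(u,u')$ is independent of $(x,x')$. The first term has second moment at most $2\sigma^2\|\nabla h\|^2$.

For the second term, regard $\nabla h$ as a map into $\mathbb R^n$. Its derivative has squared norm at most $|\nabla^2h|_{\rm HS}^2+|\nabla h|^2$. Integrate along the proposed geodesic. The geodesic flow preserves the Liouville measure, and $e^{-\phi}$ changes by a factor of at most $e^{m\sigma}\le2$. Thus
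$$\mathbb E|\nabla h(x')-\nabla h(x)|^2\le2\sigma^2\big(\|\nabla^2h\|_{\rm HS}^2+\|\nabla h\|^2\big).$$

Since $\langle b,\mathcal Db\rangle=\frac\omega2\mathbb E(b(x',v')-b(x,v))^2$, the bounds (5) and the hypothesis on $\sigma$ yield
$$\tfrac\lambda2\langle b,\mathcal Db\rangle\le\frac{2\lambda\omega\sigma^2(1+K)}\alpha\|f\|^2\le\frac K\alpha\|f\|^2.\tag{7}$$

**Step 4. Conclusion.** Pair (4) with $b$ and use $\langle f,\mathcal Ab\rangle=-\|f\|^2$. This gives
$$\|f\|^2=\langle F-f,\lambda b+\mathcal Ab\rangle+\langle\mathcal DF,b\rangle.$$
By the Cauchy–Schwarz inequality, (6) and (7), we get $\|f\|^4\le\Delta_0\cdot(7K/\alpha)\|f\|^2$. ∎

### A.2 Proof of Lemma 6

**Step 1. Extension.** For $a,b\in\mathbb R^n$, put $B_x(a,b)=\mathrm{II}_x(P_xa,P_xb)$. Its derivative in a tangent direction $e$ is
$$(\nabla_e\mathrm{II})(Pa,Pb)-S_{\mathrm{II}(Pa,Pb)}e+\mathrm{II}(S_{a^\perp}e,Pb)+\mathrm{II}(Pa,S_{b^\perp}e).$$
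Hence $\|DB\|\le4$. Similarly, $\nabla\phi$ has derivative of norm at most $2m$ as a map into $\mathbb R^n$. Define
$$\mathbf F(y,w)=\big(w,\ -\nabla\phi(\pi(y))+B_{\pi(y)}(w,w)\big).$$
One query evaluates $\mathbf F$, and on $T\mathcal M$ it agrees with the vector field of (1).

Use the norm $\|(y,w)\|=\max\{4|y|,|w|/V\}$, and let $\mathcal B$ be its closed unit ball around $(x,v)$. On $\mathcal B$ we have $|w|\le2V$ and, by (G3), $\|D\pi\|\le4/3$. Since $m\le V^2$, the field $\mathbf F$ is bounded by $10V$ and is $10V$-Lipschitz on $\mathcal B$.

**Step 2. Picard iteration.** Starting from the constant path, iterate
$$Z_j^{\rm new}=(x,v)+\frac tq\sum_{i<j}\mathbf F(Z_i^{\rm old}),\qquad 0\le j\le q.$$
Because $10Vt\le1/2$, this map preserves $\mathcal B^{q+1}$ and is a $\frac12$-contraction in the maximum norm.

The exact trajectory also stays in $\mathcal B$. Its restriction to the grid is a fixed point up to an error of $(10Vt)^2/q\le1/(4q)$. After $\lceil\log_2q\rceil$ iterations, the endpoint $Z_q=(y,w)$ is therefore within $2/q$ of $(x_t,v_t)$. Return $\hat x=\pi(y)$ and $\hat v=P_{\hat x}w$. The stated error bound follows from (G2). ∎

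### A.3 Proof of Lemma 7

In both kernels, $x'$ and $u'$ are independent, and the output is the same function of $(x',u')$. We may therefore compare these two variables separately.

**Positions.** The ideal proposal is rejected with probability at most $m\sigma$.

On tangent balls of radius $\sigma$, the maps $\xi\mapsto\exp_x\xi$ and $\xi\mapsto\pi(\hat x+\xi)$ are injective, and their differentials have singular values $1+O(\sigma)$. For the first map, this follows from (G2) and Rauch's comparison theorem. For the second, (G2) and (G3) show that the differential is within $O(\sigma)$ of the inclusion $T_{\hat x}\mathcal M\subset\mathbb R^n$, on a convex domain.

Both proposals thus have density $(1+O(m\sigma))/\mathrm{vol}(B^m(0,\sigma))$ on their images. The second image is open in $\mathcal M$ and contains $\hat x$, and its boundary is at distance at least $(1-C\sigma)\sigma$ from $\hat x$. Since $|x-\hat x|\le\sigma^2$, it contains a geodesic ball around $x$ of radius $(1-C\sigma)\sigma$. That ball has mass $1-O(m\sigma)$ under the first proposal. The positions therefore differ by $O(m\sigma)$ in total variation.

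**Velocities.** Use the same $\zeta$ in both kernels. The matrix $P_x-P_{\hat x}$ has rank at most $2m$ and norm $O(\sigma^2)$, so $\mathbb E|u-\hat u|\le C\sqrt m\,\sigma^2$. After adding $\sigma\zeta'$, the total variation distance is at most $\mathbb E|u-\hat u|/\sigma\le C\sqrt m\,\sigma$. ∎

## Appendix B. Proof of Proposition 9

A Gaussian process with a Gaussian kernel has the right geometry. However, it is analytic, so exact local information determines it everywhere. We replace it by a patchwork of noisy Taylor polynomials, only a few of which are active near any point.

### B.1 Construction

Fix a large absolute constant $a\ge12$. Let $\Phi$ map $\mathbb R^{n_0}$ into a Hilbert space, with
$$\langle\Phi(x),\Phi(x')\rangle=a^2e^{-|x-x'|^2/(2a^2)}.$$
Differentiating the kernel shows that $D\Phi$ is an isometry and that $\|D^j\Phi\|\le Ca^{1-j}$ for $j\le4$. For multi-indices with $|\beta|,|\beta'|\le3$, it also gives
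$$|\langle\partial^\beta\Phi(x),\partial^{\beta'}\Phi(x')\rangle|\le Ce^{-c|x-x'|^2}.\tag{8}$$

**A partition of unity.** Take $n_0+1$ cubical grids of mesh $h$, shifted by $\frac{jh}{n_0+1}(1,\dots,1)$ for $0\le j\le n_0$. Put $\gamma=h/(4(n_0+1))$, and identify each cube with its centre $z$.

Give each cube a smooth product bump function. It vanishes outside the cube and within $\gamma$ of the boundary, and it equals $1$ at depth at least $2\gamma$.

Each coordinate of a point is closer than $2\gamma$ to the walls of at most one grid. Hence some bump equals $1$ at that point. Dividing the bumps by their sum gives a partition of unity $(w_z)$ with $\|D^jw_z\|\le n_0^Ch^{-j}$ for $j\le3$.

Call a cube *active at $x$* if the support of its bump meets $B(x,\gamma/2)$. Supports within one grid are at least $2\gamma$ apart, so at most $n_0+1$ cubes are active at any point.

**The map.** Adjoin orthonormal vectors $e_{z,\beta}$, $|\beta|\le3$, that are orthogonal to the range of $\Phi$. Put $\delta=h^4$ and
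$$\xi_{z,\beta}=\partial^\beta\Phi(z)+\delta e_{z,\beta},\qquad \tilde\Phi(x)=\sum_zw_z(x)\sum_{|\beta|\le3}\frac{(x-z)^\beta}{\beta!}\,\xi_{z,\beta}.$$
Taylor's theorem and the Leibniz rule give
$$\|D^j(\tilde\Phi-\Phi)\|\le n_0^C(h+\delta h^{-3}),\qquad j\le3.$$
Choose $h=\eta\,n_0^{-C}$ so that this is at most $\eta$ and each cube has diameter at most $1/2$.

Only finitely many cubes are active at points of $B(0,n_0)$. Let $G$ be a linear map from the span of their vectors $\xi_{z,\beta}$ to $\mathbb R^{n'}$, where $n'=n-n_0$. Its entries in an orthonormal basis are independent $\mathcal N(0,1/n')$ variables. Define $\Psi=G\tilde\Phi$ on this ball.

Let $\mathcal G$ be the event that $G$ preserves squared norms up to a factor $1\pm\eta$ on every subspace spanned by the vectors of at most $n_0+1$ cubes. Each such subspace has dimension at most $(n_0+1)^4$, and the logarithm of their number is at most $n_0^C\log(1/\eta)$. The standard singular value bounds for Gaussian matrices and a union bound give $\mathbb P(\mathcal G)\ge0.99$.

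### B.2 Geometry of the Graph

Work on $\mathcal G$. All derivatives of $\tilde\Phi$ at a point lie in one of the subspaces above. Therefore
$$\|D\Psi\|\le1.1,\qquad \|D^2\Psi\|,\ \|D^3\Psi\|\le C(1/a+\eta).$$

**Reach.** For $x,x'\in X$, let $e$ be the projection of $x'-x$ onto $T_xX$. The chord of $\mathcal M$ above $x,x'$ differs from the tangent vector $(e,D\Psi(x)e)$ by at most
$$\big(1.5\,\theta+\sup\|D^2\Psi\|\big)\,|x'-x|^2/2\le|x'-x|^2/2.$$
By (G1), the reach is at least $1$.

**Third derivatives.** The chart $F_x=(f_x,\Psi\circ f_x)$ has a differential with singular values in $[1,3]$. Its second and third derivatives are bounded by a constant $\theta'\le1/100$, which can be made arbitrarily small by the choice of $\theta$, $a$ and $c$.

With $E$ the pseudoinverse of $DF_x$, the tensor of Appendix A.2 is $B=(I-P)D^2F_x(E\,\cdot,E\,\cdot)$. Differentiating gives $\|\nabla\mathrm{II}\|\le\|DB\|\le C\theta'\le1$.

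**Metric and curvature.** The graph of $\Phi$ over $X$ has metric exactly $2g_X$, so its Ricci curvature is at least $-K/2$. Replacing $\Phi$ by $\Psi$ changes the forms
$$\langle DF_x,DF_x\rangle,\qquad\langle DF_x,D^2F_x\rangle,\qquad\langle D^2F_x,D^2F_x\rangle$$
by $O(\eta)$ in operator norm. The first form is the metric. By the Gauss equation, the three forms determine the curvature tensor, which also changes by $O(\eta)$. Its trace changes by $O(m\eta)$. This proves part 1.

### B.3 Speed of an Algorithm

Treat the output as one more query, made in round $R+1$. We define a simulated oracle that learns about $G$ only by *revealing* points. Revealing $x$ means reading $G\xi_{z,\beta}$ for all $\beta$ and all cubes $z$ active at $x$. This determines $\Psi$ on $B(x,\gamma/2)$.

**Step 1. The simulator.** At the start, the simulator reveals $x_0$ and declares it an *anchor*. Consider a query $y=(y_1,y_2)\in\mathbb R^{n_0}\times\mathbb R^{n'}$. If $d(y_1,X)\ge1/2$, the answer is $\bot$. Otherwise let $\bar x$ be the point of $X$ nearest to $y_1$.

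On $\mathcal G$, if $d(y,\mathcal M)<1/2$, then the base point of $\pi(y)$ is within distance $1$ of $\bar x$. In that case
$$|\Psi(\bar x)-y_2|\le3.\tag{9}$$

Call the query *far* if $\bar x$ is more than $r$ away from every anchor created before the current round. The simulator answers far queries with $\bot$ and reveals nothing.

For any other query, it declares $\bar x$ an anchor and reveals it. If (9) fails, it answers $\bot$. If (9) holds, it runs projected gradient descent on
$$H(w)=\tfrac12|F_{\bar x}(w)-y|^2,\qquad |w|\le2,$$
revealing $f_{\bar x}(w)$ at each iterate.

On $\mathcal G$ we have $|F_{\bar x}-y|\le10$, so $0.9I\preceq\nabla^2H\preceq9.1I$. After $C\log(1/\gamma)$ steps, the base point of the minimizer is within $\gamma/4$ of the last revealed point. The revealed data then determine the exact minimizer and the germ of $\mathcal M$ there. The simulator returns them if the distance to $y$ is below $1/2$, and returns $\bot$ otherwise.

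Off $\mathcal G$, the simulator follows the same procedure for the same number of steps, answering $\bot$ when the result is undefined. Its behaviour thus always depends only on revealed data. On $\mathcal G$, all its answers are correct unless some far query satisfies (9).

**Step 2. Far queries miss.** Run the algorithm against the simulator. Fix a far query, and condition on the algorithm's randomness and on everything revealed before its round. Let $U$ be the span of the vectors $\xi_{z,\beta}$ read so far.

There are at most $Q(n_0/\eta)^C$ such vectors. Their Gram matrix is at least $\delta^2I$, because of the terms $\delta e_{z,\beta}$. Their centres are within distance $5$ of earlier anchors, and hence at least $r-6$ away from the centres of the cubes active at $\bar x$. By (8), the projection of $\tilde\Phi(\bar x)$ onto $U$ has squared norm at most
$$\delta^{-2}\,Q\,(n_0/\eta)^C\,e^{-c(r-6)^2}\le1,$$
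provided the constant in $r$ is large enough. The component of $\tilde\Phi(\bar x)$ orthogonal to $U$ therefore has norm at least $a-2\ge10$.

The vectors were chosen adaptively from earlier readings. So the restriction of $G$ to $U^\perp$ is, conditionally, still a Gaussian matrix with the original law. It follows that $\Psi(\bar x)$ is conditionally an isotropic Gaussian with variance at least $100/n'$ per coordinate. The probability of (9) is at most
$$\mathbb P(\chi^2_{n'}\le0.09\,n')\le e^{-n'/2}.$$
A union bound over $Q+1$ queries gives a total failure probability of at most $0.01$.

**Step 3. Conclusion.** On $\mathcal G$ and outside this failure event, the simulated and real runs coincide. An output in $\mathcal M$ is then not far, so its base point is an anchor. By induction, every anchor created in round $j$ is joined to $x_0$ by an $r$-chain of at most $j$ steps. ∎

## Appendix C. Proof of Proposition 10

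**Step 1. A graph.** Let $\mathcal V=\{0,1\}^{\mathbb Z_k}\times\mathbb Z_k$, with elements $(s,j)$. Consider three permutations of $\mathcal V$: replace $j$ by $j+1$, replace $j$ by $2j$, and flip the bit $s_j$. Let $\mathcal E$ be the sum of squared differences along these permutations.

The first two permutations define a graph on $\mathbb Z_k$, with Dirichlet form $\mathcal E_0$. Binary expansion shows that its diameter is $O(\log k)$. Hence, for every $j_0$,
$$\sum_j(f(j)-f(j_0))^2\le Ck\log k\;\mathcal E_0(f).\tag{10}$$

The form $\mathcal E$ splits over the characters $\chi_T$ of $\{0,1\}^{\mathbb Z_k}$, where $T\subset\mathbb Z_k$. On $\chi_T(s)f(j)$ it equals
$$2^k\Big(\mathcal E_0(f)+4\sum_{j\in T}f(j)^2\Big).$$
Apply (10), choosing $j_0\in T$ when $T$ is nonempty. This shows that $\mathcal E$ has spectral gap at least $c/(k\log k)$.

**Step 2. A cover.** Fix a closed surface $\Sigma\subset\mathbb R^3$ of genus $3$. Its fundamental group surjects onto the free group on three generators. The three permutations therefore define a connected cover $\mathrm{pr}:Y_0\to\Sigma$ with sheets indexed by $\mathcal V$.

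Fix a smooth partition of unity $\psi_1,\dots,\psi_b$ on $\Sigma$, subordinate to a cover by discs. Choose unit vectors $c_v\in\mathbb R^{O(k)}$, $v\in\mathcal V$, at pairwise distances at least $1$. They exist by a packing argument. Label the sheets above each disc by $\mathcal V$, and let $v_i(y)$ be the label of $y$ above disc $i$. Embed $Y_0$ by
$$y\mapsto\Big(\mathrm{pr}(y),\ \big(\psi_i(\mathrm{pr}(y))\,c_{v_i(y)}\big)_{i\le b}\Big),$$
where the $i$-th block is zero outside disc $i$.

Above a sufficiently small disc, every sheet is congruent to a piece of the fixed surface $\Sigma'=\{(x,\psi_1(x),\dots,\psi_b(x)):x\in\Sigma\}$. In particular, $Y_0$ is a Riemannian cover of $\Sigma'$. Distinct points of one fibre are at least $1/b$ apart.

Consequently, any two points at distance less than an absolute constant lie on one such piece. By (G1), the reach of $Y_0$ is at least an absolute constant. Its curvature and the derivatives of its tangent graph charts are bounded independently of $k$.

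**Step 3. Gap and lamps.** Lifts of a polygonal fundamental domain divide $Y_0$ into tiles of equal area, indexed by $\mathcal V$. Let $f_v$ be the average of a function $f$ over tile $v$.

In the universal cover, fix a bounded connected smooth domain that contains one tile and its translates by the three generators. Apply the Poincaré inequality of this domain to the pullback of $f$ based at each tile, and sum. Each point is counted a bounded number of times, so
$$\sum_v\int_{\text{tile }v}(f-f_v)^2+\mathcal E\big((f_v)_v\big)\le C\int_{Y_0}|\nabla f|^2.$$
Together with Step 1, this shows that $Y_0$ has spectral gap at least $c/(k\log k)$.

On the tile indexed by $(s,j)$, define the lamps to be the bits of $s$. Each lamp equals $1$ on half of the tiles. The endpoints of a path of length at most $1$ lie in tiles related by a word of bounded length in the generators. Each generator changes at most one lamp, so a path of length $d$ changes at most $C(1+d)$ lamps.

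Finally, set $Y=\ell Y_0$. It is $\theta$-flat once $\ell$ exceeds an absolute constant, and the remaining bounds follow by scaling. ∎
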